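\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Threshold and Rate of Model Collapse\\ in Denoising Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
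Generative models are often retrained on their own samples, by accident or, as in Reflow, by design. Such retraining can end in \emph{model collapse (MC)}. Zhu et al.\ studied it through a linear Denoising Autoencoder (DAE) and gave a geometric upper bound on the learned map when the generation noise is very small. The true rate, the role of larger noise, and the nonlinear case were left undetermined. In this paper, we describe the limit of their loop for every dataset and every noise level. With $n$ samples, training noise $\sigma$ and generation noise $\tau>0$, the DAE collapses almost surely if and only if $(n-2)\tau^2\le 2n\sigma^2$. The collapse is doubly exponential: the norm in round $j$ is $\exp(-L2^j+O(\log j))$ for a random $L\in(0,\infty)$. Above the threshold, the DAE converges to a random orthogonal projector, and we find exactly which ranks can occur. For small noise, we locate the collapse time with its sharp leading constant. Finally, when $\tau=\sigma$, we prove doubly exponential collapse for every network with a trained affine output layer, and show that no other noise level has this property.
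\end{abstract}

\section{Introduction}
Samples from generative models increasingly become training data for their successors. Repeating this cycle can destroy the diversity of the samples, a failure known as \emph{model collapse (MC)} \citep{shumailov,alemohammad}. The issue matters for Rectified Flow \citep{liu}, since its Reflow procedure is such a cycle.

To understand it, \citet{zhu24} introduced a loop in which a linear Denoising Autoencoder (DAE) is fitted to data, applied to a noisy copy of those data, and fitted again to the output. Their main result bounds the norm of the DAE by a geometric sequence. The bound is one-sided, and its failure probability grows with the number of rounds. It also requires the noise added to each sample during generation to be of order $n$ times smaller than the training noise, where $n$ is the sample size. In particular, it does not cover a denoiser that is used at the noise level for which it was trained.

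We therefore ask: \emph{Exactly when does a recursively trained DAE collapse, and how fast? Can more noise, or a more expressive network, prevent it?}

\paragraph{Contribution} We answer these questions as follows; see also Table~\ref{tab:compare}.
\begin{itemize}[leftmargin=*]
\item \textbf{The exact threshold and limiting rank.} For every dataset, width and sample size, we give a necessary and sufficient condition for almost sure collapse, including the critical case. It is the first of a sequence of explicit thresholds, each of which allows one more direction to survive (Theorem~\ref{thm:main}).
\item \textbf{The exact rate and the collapse time.} Each collapsing eigenvalue equals $\exp(-L2^j+O(\log j))$. For small noise, the norm stays near one until an explicit time and then falls at this rate. This holds on one event of high probability, for all rounds at once (Theorem~\ref{thm:time}).
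\item \textbf{Collapse for arbitrary architectures.} When generation and training use the same noise level, doubly exponential collapse occurs whatever the hidden layers are and however they are trained. This fails at every other noise level (Theorem~\ref{thm:nonlinear}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{zhu24}, Theorem 4.2 & This paper\\
\midrule
Noise condition & $\eps=O(1/n)$ or smaller, sufficient & $(n-2)\eps^2\le2$, necessary and sufficient\\
Decay & geometric upper bound & $\exp(-L2^j+O(\log j))$, two-sided\\
Collapse time$^*$ & at most about $\Lambda\log\Lambda$ & $(1+o(1))\Lambda/2$\\
Failure probability$^*$ & $2je^{-n}$ in round $j$ & $Ce^{-cn^2}$ over all rounds\\
Larger noise & not covered & all possible limiting ranks\\
Nonlinear networks & not covered & any hidden layers, at matched noise\\
\bottomrule
\end{tabular}
\caption{Comparison of guarantees. The relative noise $\eps$ and signal strength $\Lambda$ are defined in \eqref{eq:param}. Starred rows refer to the small-noise regime of \citet{zhu24}, with $n$ and $\Lambda$ large.}
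\label{tab:compare}
\end{table}

\section{Related Work}
\subsection{Model Collapse in Generative Models}
The closest work is \citet{zhu24}, whose published version \citep{zhu26} also reports a geometric rate. It builds on the view of DAE noise as a regularizer \citep{pretorius}. \citet{mobahi} showed that self-distillation amplifies regularization in kernel regression. Collapse caused by finite sampling is studied by \citet{shumailov}, with rates in \citet{suresh} and a martingale treatment in \citet{borkar}.

For diffusion models, \citet{cui} analyze a solvable two-layer model, \citet{khelifa} prove geometric convergence to a limit created by early stopping, and \citet{malet} obtain per-feature decay times in a linear-response model. These works concern other recursions and do not give a threshold or a rate for the DAE loop.

\subsection{Iterated Denoising and Near-Critical Markov Chains}
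Without generation noise, the loop for an unrestricted DAE is Gaussian blurring mean shift. \citet{cheng} proved its convergence by a convex hull argument. \citet{carreira} found the cubically convergent recursion $s\mapsto s^3/(1+s^2)$ for Gaussian populations, and \citet{yamasaki} proved cubic convergence for finite samples. The singular values in the noiseless linear loop obey the same recursion, so we claim nothing new for that case. Noise lowers the order of convergence from three to two, couples the singular values, and creates the thresholds.

Our classification uses the Lyapunov method of \citet{lamperti} for chains with vanishing drift. The choice of Lyapunov functions is guided by the Wishart processes of \citet{bru}. The estimates needed here must hold uniformly over arbitrarily ill-conditioned matrices, while some singular values diverge and others vanish.

\section{Preliminaries}
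We write $\|\cdot\|$ for the operator or Euclidean norm, $s_1\ge s_2\ge\cdots$ for singular values, and $\|Y\|_p=(\sum_i s_i(Y)^p)^{1/p}$.

\subsection{Linear Denoising Autoencoders}
Let $X=[x_1\ \cdots\ x_n]\in\R^{d\times n}$ be any nonzero matrix, and let $\sigma>0$. A DAE $f$ is trained with the loss
\begin{equation}\label{eq:loss}
\sum_{i=1}^n\E_{z\sim\mathcal N(0,\sigma^2I)}\|f(x_i+z)-x_i\|^2 .
\end{equation}
For $f(x)=\Phi x$, where $\Phi=W_2W_1$ has hidden width $d'\ge1$, this equals
\begin{equation}\label{eq:ridge}
\|\Phi X-X\|_F^2+\rho\|\Phi\|_F^2
\end{equation}
with $\rho=n\sigma^2$. \citet{zhu24} state the loss \eqref{eq:loss} but compute with $\rho=\sigma^2$. Our linear results hold for every $\rho>0$, so they cover both conventions.

\subsection{The Self-Consuming Loop}
\begin{definition}[\citealp{zhu24}]\label{def:loop}
Let $X_1=X$. In round $j\ge1$:
\begin{enumerate}[noitemsep]
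\item let $\Phi_j=W_2^jW_1^j$ minimize \eqref{eq:ridge} for the data $X_j$;
\item set $X_{j+1}=\Phi_j(X_j+E_j)$, where $E_j$ has fresh independent $\mathcal N(0,\tau^2)$ entries.
\end{enumerate}
\end{definition}
The relevant parameters are
\begin{equation}\label{eq:param}
\eps=\frac{\tau}{\sqrt\rho},\qquad \kappa=n\eps^2,\qquad
\Lambda=\frac{\|X\|^2}{\rho},\qquad r=\min\{d',\rank X\}\le n .
\end{equation}
For $\rho=n\sigma^2$ we have $\kappa=\tau^2/\sigma^2$. \citet{zhu24} write $\tau=\hat\sigma/n$ and assume $\hat\sigma\le C\sigma$, which implies $\eps\le C/n$ in either convention. In their convention, their Theorem 4.2 states that
\begin{equation}\label{eq:old}
\|\Phi_j\|^2\le\Lambda\Big(\frac{\Lambda}{1+\Lambda}\Big)^{j-1}
\quad\text{with probability at least }1-2je^{-n}.
\end{equation}

\section{Theoretical Analysis of Model Collapse}
We first describe the limit of the linear loop, then the time needed to reach it, and then nonlinear networks. All proofs are in Appendix~\ref{app}.

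\subsection{Threshold, Limiting Rank and Rate}
Define
\[
k_\star=\max\big(\{0\}\cup\{1\le k\le r:\ (n-k-1)\eps^2>2\}\big).
\]
\begin{theorem}\label{thm:main}
Let $\eps>0$. For every $X\ne0$, the matrices $\Phi_j$ converge almost surely to an orthogonal projector. Let $K$ be its random rank.
\begin{enumerate}[label=(\alph*)]
\item $\Pp(K=k)>0$ if and only if $0\le k\le k_\star$. In particular,
\[
\|W_2^jW_1^j\|\to0\ \text{almost surely}\quad\Longleftrightarrow\quad(n-2)\eps^2\le2 .
\]
\item Almost surely, $s_k(X_j)\to\infty$ for $1\le k\le K$, and for each $K<k\le r$ there is a random $L_k\in(0,\infty)$ with
\[
\log s_k(\Phi_j)=-L_k2^j+O(\log j)\qquad(j\to\infty).
\]
\item There are $a,C>0$, depending only on $(n,r,\eps)$, such that
\[
\Pp(K<k)\le C\big(\rho/s_k(X)^2\big)^{a}\qquad(1\le k\le k_\star).
\]
Hence, for the data $tX$, we have $\Pp(K=k_\star)\to1$ as $t\to\infty$.
\end{enumerate}
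\end{theorem}

For $n>2$ and the loss \eqref{eq:loss}, the assumption $\hat\sigma\le C\sigma$ is thus replaced by the optimal condition
\[
\hat\sigma\le n\sigma\sqrt{2n/(n-2)} .
\]
In the convention $\rho=\sigma^2$, the right side is divided by $\sqrt n$. Above this threshold, the sample size can still limit the rank. For example, with $\rho=n\sigma^2$, $n=100$ and $\tau=2\sigma$, at most $48$ directions survive, however wide the network is.

The following heuristic explains the formula. Put $Y=X_j/\sqrt\rho$. On the large singular directions, one round adds approximately $-(YY^\top)^{-1}Y+\eps G$, with $G$ standard Gaussian. Thus $YY^\top$ resembles a Wishart process with $n-2/\eps^2$ degrees of freedom, and $k$ of its eigenvalues can escape to infinity only if this number exceeds $k+1$. A small singular value $s$ is instead replaced by a quantity of order $s^2$, which produces the exponent $2^j$.

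\subsection{The Collapse Time}
The next result is a finite-time replacement for \eqref{eq:old}.
\begin{theorem}\label{thm:time}
For each $\theta\in(0,1/2)$ there are $c,C>0$, depending only on $\theta$, with the following property. Suppose that $\eps>0$ and that an integer $q\ge1$ satisfies
\[
b:=\eps^2r^{1/q}\big(n+(q-1)(r+1)\big)\le2-\theta .
\]
Put $J=\lceil(1+\theta)r^{1/q}\Lambda/(2-b)+C\rceil$. With probability at least $1-Ce^{-c/\eps^2}$,
\begin{align}
\|\Phi_j\|&\ge1-\theta&&\text{for all }1\le j\le(1-\theta)\frac{\Lambda}{2-\kappa}-C,\label{eq:before}\\
\|\Phi_{J+m}\|&\le2^{-2^m}&&\text{for all }m\ge0.\label{eq:after}
\end{align}
\end{theorem}

In the regime $\eps=O(1/n)$, take $q=\lceil\log^2n\rceil$. Then $r^{1/q}\to1$ and $b\to0$, uniformly in $r\le n$. Both times are $(1\pm\theta+o(1))\Lambda/2+O(1)$, and the failure probability is $O(e^{-c'n^2})$. By comparison, \eqref{eq:old} does not drop below the trivial bound $1$ until about $\Lambda\log\Lambda$ rounds.

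The theorem is also sharp for much larger noise. If $\kappa<2$ is fixed and $r\log(2r)=o(n)$, choose $\log(2r)\ll q\ll n/r$. Then $r^{1/q}\to1$ and $b\to\kappa$, so the collapse time is $\Lambda/(2-\kappa)$ to leading order.

\subsection{Does Model Collapse Occur in Nonlinear DAEs?}
Consider the general loop $x_i^{j+1}=f_j(x_i^j+e_i^j)$. The $e_i^j\sim\mathcal N(0,\tau^2I)$ are independent and are drawn after $f_j$ has been trained on the current data. We measure diversity by the empirical variance $v_j=\frac1n\sum_i\|x_i^j-\bar x^j\|^2$.

Call a training rule \emph{admissible} if it always returns a map $f=Wh(\cdot)+w$ with two properties:
\begin{enumerate}[noitemsep]
\item the feature map $h$ is square integrable under the noisy training distribution;
\item with $h$ held fixed, $(W,w)$ is a stationary point of \eqref{eq:loss} plus $\gamma\|W\|_F^2$, for some $\gamma\ge0$.
\end{enumerate}
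The features, their number and $\gamma$ may depend measurably on the data, the history and a random seed. Nothing is assumed about the optimization of the hidden layers.

We say that a nonnegative sequence $(u_j)$ \emph{decays doubly exponentially} if $\limsup_j2^{-j}\log u_j<0$.

\begin{theorem}\label{thm:nonlinear}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\tau=\sigma$, then for every dataset and every admissible rule,
\begin{equation}\label{eq:var}
\E[v_{j+1}\mid\cF_j]\le v_j\big(1-e^{-nv_j/(2\sigma^2)}\big),
\end{equation}
where $\cF_j$ is the history up to the $j$th dataset. Almost surely, $v_j$ decays doubly exponentially.
\item For every $\tau\ne\sigma$, there are a dataset and an admissible rule for which $v_j\to\infty$ with positive probability.
\item If $f_j$ is the posterior mean, which minimizes \eqref{eq:loss} over all functions, then $v_j$ decays doubly exponentially almost surely for every $\tau\ge0$.
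\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $2^j$ in (a) is optimal. For $h(y)=y$ and $\gamma=0$, multiply the data on the right by an orthonormal basis of $\mathbf1^\perp\subset\R^n$. The result follows Definition~\ref{def:loop} with $n-1$ columns and $\eps^2=1/n$. If $v_1>0$, Theorem~\ref{thm:main} gives $\log v_j=-L2^j+O(\log j)$.
\end{remark}

\section{Mitigating Model Collapse: Noise versus Real Data}
Theorem~\ref{thm:main} shows that strong generation noise can keep a linear DAE from vanishing. For large samples, the number of surviving directions is determined by the data spectrum.

\begin{proposition}\label{prop:large}
Fix $r$ and $\kappa>2$, and let $n\to\infty$ with $\eps^2=\kappa/n$. Suppose that $s_k(X)^2/\rho\to\lambda_k\in[0,\infty)$ and $\lambda_k\ne1/(\kappa-2)$ for each $k\le r$. Then, with probability tending to one,
\[
K=\#\{k\le r:\lambda_k>1/(\kappa-2)\}.
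\]
\end{proposition}

For $\rho=n\sigma^2$, this counts the eigenvalues of $XX^\top/n$ above $\sigma^4/(\tau^2-2\sigma^2)$. Survival does not preserve the data distribution, however. By Theorem~\ref{thm:main}(b), each singular value of $X_j$ tends to $0$ or to $\infty$ at every fixed noise level.

Real data, the remedy proposed by \citet{zhu24}, protect the weak directions as well. Suppose that $d'\ge\rank X$ and that $\Phi_j$ is trained on $[X_j\ X]$. Since inversion reverses the order of positive definite matrices, at every noise level
\[
\Phi_j=I-\rho(X_jX_j^\top+XX^\top+\rho I)^{-1}\succeq XX^\top(XX^\top+\rho I)^{-1}.
\]

\section{Conclusion}
We determined when the self-consuming linear DAE collapses, which ranks it can retain, and how fast the other directions vanish. At matched noise, the doubly exponential upper bound extends to arbitrary hidden layers. Our theorems concern DAE loops; we do not claim them for Reflow with a learned ODE. The sharp collapse time remains open when $r$ is proportional to $n$ and $\kappa$ is of order one.

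\section*{Impact Statement}
This work is theoretical. One practical implication is that a retrained denoiser can keep a norm close to one until shortly before it collapses, so this norm is a poor early warning.

\appendix
\section{Proofs and Formulations}\label{app}
We use the following standard facts.
\begin{itemize}[leftmargin=*]
\item \emph{Gaussian inequalities} \citep{blm,vershynin}. For a standard Gaussian vector $g$ and an $\eps$-Lipschitz $h$, we have $\Pp(h(g)>\E h(g)+t)\le e^{-t^2/(2\eps^2)}$. The logarithmic Sobolev inequality states that $\operatorname{Ent}(f(g)^2)\le2\E\|\nabla f(g)\|^2$. A standard Gaussian $r\times n$ matrix satisfies $\E\|G\|\le\sqrt r+\sqrt n$.
\item \emph{L\'evy's zero--one law.} If $\mathcal C\in\cF_\infty$, then $\Pp(\mathcal C\mid\cF_j)\to\mathbf1_{\mathcal C}$ almost surely. So for $p>0$, the event $\mathcal C$ holds almost surely where $\Pp(\mathcal C\mid\cF_j)\ge p$ infinitely often.
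\item \emph{Almost supermartingales} \citep{rs}. If $Z_j,\eta_j\ge0$ are adapted and $\E[Z_{j+1}\mid\cF_j]\le Z_j+\eta_j$, then $Z_j$ has a finite limit almost surely on $\{\sum_j\eta_j<\infty\}$.
\end{itemize}

\subsection{Reduction and One-Step Comparisons}
With $\Sigma=XX^\top$, the loss \eqref{eq:ridge} is $\|\Phi(\Sigma+\rho I)^{1/2}-\Sigma(\Sigma+\rho I)^{-1/2}\|_F^2$ plus a constant. By the Eckart--Young theorem, $\Phi_1$ is the restriction of $\Sigma(\Sigma+\rho I)^{-1}$ to $r$ leading eigenvectors $U\in\R^{d\times r}$. All later data lie in the range of $U$, so the rank constraint is inactive from then on. The matrices $Y_j=U^\top X_j/\sqrt\rho\in\R^{r\times n}$ form the Markov chain
\begin{equation}\label{eq:chain}
Y_{j+1}=\Phi(Y_j)(Y_j+\eps G_j),\qquad \Phi(Y)=YY^\top(I+YY^\top)^{-1},
\end{equation}
with independent standard Gaussian $G_j$, and $\Phi_j=U\Phi(Y_j)U^\top$. Almost surely, every $Y_j$ has rank $r$. Write
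\[
\phi(s)=\frac{s^2}{1+s^2},\qquad s_k(j)=s_k(Y_j),\qquad s_{r+1}=0,\qquad \xi_j=\eps\|G_j\|.
\]
Then $s_k(\Phi_j)=\phi(s_k(j))$, and
\begin{equation}\label{eq:tail}
\E\xi_j\le2\sqrt\kappa,\qquad \Pp(\xi_j>2\sqrt\kappa+t)\le e^{-t^2/(2\kappa)} .
\end{equation}
For a single step we drop the index $j$ and denote the next state by $Y^+$.

\begin{lemma}\label{lem:compare}
Let $U_k$ consist of $k$ leading left singular vectors of $Y$. Put $A=U_k^\top Y$, $A^+=U_k^\top Y^+$ and $\tilde G=U_k^\top G$. Then $A^+=\Phi(A)(A+\eps\tilde G)$, and
\begin{align}
s_k(Y^+)&\le\phi(s_k)(s_k+\xi),\label{eq:up}\\
\|(I-U_kU_k^\top)Y^+\|&\le s_{k+1}(1+\xi),\label{eq:leak}\\
s_i(A^+)\le s_i(Y^+)&\le s_i(A^+)+s_{k+1}(1+\xi)\qquad(i\le k).\label{eq:sand}
\end{align}
\end{lemma}
\begin{proof}
The matrix $\Phi(Y)$ is diagonal in the left singular basis, with entries $\phi(s_i)$. This gives the formula for $A^+$, and also
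\[
\|(I-U_lU_l^\top)Y^+\|\le\phi(s_{l+1})(s_{l+1}+\xi)\qquad(0\le l\le r).
\]
Taking $l=k-1$ proves \eqref{eq:up}. Taking $l=k$ and using $\phi(s)\le\min\{1,s\}$ proves \eqref{eq:leak}. Projection does not increase singular values, so \eqref{eq:sand} follows from \eqref{eq:leak} and Weyl's inequality.
\end{proof}

\subsection{Small Singular Values}
\begin{lemma}\label{lem:square}
Let $M\ge1$, and let $u_m\ge0$ satisfy $u_{m+1}\le M2^mu_m^2$ whenever $u_m\le1$. If $u_0\le1/(4M)$, then $u_m\le2^{-2^m}$ for all $m\ge0$.
\end{lemma}
\begin{proof}
By induction, $z_m=M2^{m+1}u_m$ satisfies $z_m\le1/2$ and $z_{m+1}\le z_m^2$.
\end{proof}

Let $\mathcal C_k$ be the event that $s_k(j)$ decays doubly exponentially. It is unchanged by a shift of time.

\begin{lemma}\label{lem:trap}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $M\ge2$ and $s_k(1)\le1/(4M)$, then $\Pp(\mathcal C_k)\ge1-8\sqrt\kappa/M$.
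\item For each $R>0$ there is $p_R>0$ such that $\Pp(\mathcal C_k)\ge p_R$ for every initial state with $s_k(1)\le R$.
\item Almost surely, either $\mathcal C_k$ holds or $s_k(j)\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, $\xi_{1+m}\le M2^{m-1}$ for all $m\ge0$, except with probability $8\sqrt\kappa/M$. On this event, \eqref{eq:up} and Lemma~\ref{lem:square} give $\mathcal C_k$. This proves (i).

If $s_k\le R$ and $\xi\le1/(2R)$, then \eqref{eq:up} gives $s_k(Y^+)\le s_k\frac{R^2+1/2}{R^2+1}$. Take $M=2+16\sqrt\kappa$. A fixed number of consecutive such steps brings $s_k$ below $1/(4M)$, and this run has a fixed positive probability. Now (i) gives (ii). Part (iii) follows from (ii), the Markov property and L\'evy's law, applied for each integer $R$.
\end{proof}

\subsection{Large Singular Values}
Let $A\in\R^{k\times n}$ have rank $k$, and let $S=AA^\top$ have eigenvalues $\lambda_1,\dots,\lambda_k$. For smooth $\psi$, the Laplacian in the entries of $A$ satisfies
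\begin{equation}\label{eq:laplace}
\tfrac12\Delta\tr\psi(S)=\sum_i\big(n\psi'(\lambda_i)+2\lambda_i\psi''(\lambda_i)\big)
+\sum_{i<l}(\lambda_i+\lambda_l)\frac{\psi'(\lambda_i)-\psi'(\lambda_l)}{\lambda_i-\lambda_l},
\end{equation}
with quotients extended by continuity. This is the usual Wishart computation. To verify it, take $S$ diagonal. The second-order term of $\tr\psi(S+D)$ is $\frac12\sum_{i,l}\frac{\psi'(\lambda_i)-\psi'(\lambda_l)}{\lambda_i-\lambda_l}D_{il}^2$. For $D=A\tilde G^\top+\tilde GA^\top$, we have $\E D_{ii}^2=4\lambda_i$ and $\E D_{il}^2=\lambda_i+\lambda_l$ when $i\ne l$. The remaining term comes from $\E\tilde G\tilde G^\top=nI$.

For $\beta\ge1$ and $x,y>0$,
\begin{equation}\label{eq:tanh}
x^\beta+y^\beta\le(x+y)\frac{x^\beta-y^\beta}{x-y}\le\beta(x^\beta+y^\beta).
\end{equation}
Indeed, if $x/y=e^{2u}$, the middle term divided by the left one is $\tanh(\beta u)/\tanh u\in[1,\beta]$.

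For $0<a<1$, define
\begin{gather*}
\mu_k=(n-k-1)\eps^2-2,\qquad \ell(A)=\log\det S,\qquad V_a(A)=\tr S^{-a},\\
\cL F(A)=\tfrac{\eps^2}{2}\Delta F(A)-DF(A)[S^{-1}A].
\end{gather*}
For $F=\tr\psi(S)$ we have $DF(A)[S^{-1}A]=2\tr\psi'(S)$. Use \eqref{eq:laplace}, and apply \eqref{eq:tanh} to reciprocal eigenvalues with $\beta=1+a$. This yields
\begin{equation}\label{eq:gen}
\cL\ell=\mu_k\tr S^{-1},\qquad
-\mu_k+2a\eps^2\le\frac{\cL V_a}{a\tr S^{-1-a}}\le-\mu_k+(k+1)a\eps^2 .
\end{equation}
The next lemma transfers these formulas to the chain. Its error does not depend on the condition number of $A$.

\begin{lemma}\label{lem:taylor}
In the notation of Lemma~\ref{lem:compare}, let $s=s_k(Y)\ge20$ and $\mathcal G=\{\xi\le s/20\}$. Let $(F,\omega)$ be $(\ell,1)$ or $(V_a,s^{-2a})$. Then
\[
\E\big[(F(A^+)-F(A))\mathbf1_{\mathcal G}\big]=\cL F(A)+O(\omega s^{-3}).
\]
The constant depends only on $k$ and an upper bound for $\kappa$.
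\end{lemma}
\begin{proof}
Fix a real matrix $H$ with $\|H\|=1$. For $t\ge0$ and complex $z$, put
\[
P_t=(S+tI)^{-1},\qquad \Gamma_t(z)=P_t^{1/2}\big(z(AH^\top+HA^\top)+z^2HH^\top\big)P_t^{1/2}.
\]
We have $\|P_t^{1/2}A\|\le1$ and $\|P_t^{1/2}\|\le1/s$. Hence $\|\Gamma_t(z)\|\le\frac25+\frac1{25}<\frac12$ for $|z|\le s/5$. For real $z$ in this disc,
\begin{align*}
\ell(A+zH)-\ell(A)&=\tr\log(I+\Gamma_0(z)),\\
V_a(A+zH)&=\frac{\sin\pi a}{\pi}\int_0^\infty t^{-a}\tr\big[P_t(I+\Gamma_t(z))^{-1}\big]\,dt .
\end{align*}
The right sides are analytic in the disc. They are bounded there by $k\log2$ and by $2V_a(A)\le2ks^{-2a}$, respectively. Cauchy's estimates and polarization give
\[
|DF(A)[H]|=O(\omega\|H\|/s),\qquad |D^2F(A)[H,H']|=O(\omega\|H\|\|H'\|/s^2)
\]
for all real $H,H'$. They also bound the second-order Taylor remainder by $O(\omega\|H\|^3/s^3)$ when $\|H\|\le s/10$.

Now take $H=A^+-A=\eps\Phi(A)\tilde G-(I+S)^{-1}A$. It satisfies
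\[
\|H\|\le\xi+1/s,\qquad \|H-\eps\tilde G+S^{-1}A\|\le(1+\xi)s^{-2}.
\]
On $\mathcal G$ we have $\|H\|\le s/10$. Since $\|S^{-1}A\|=1/s$, it follows that on $\mathcal G$,
\[
F(A^+)-F(A)=\eps DF[\tilde G]-DF[S^{-1}A]+\tfrac{\eps^2}2D^2F[\tilde G,\tilde G]+O\big(\omega(1+\xi)^3s^{-3}\big).
\]
The three explicit terms have total mean $\cL F(A)$. By \eqref{eq:tail}, their contribution from $\mathcal G^c$ is $O(\omega s^{-3})$, and $\E(1+\xi)^3=O(1)$.
\end{proof}

\begin{lemma}[Survival]\label{lem:survive}
Suppose that $a\in(0,1)$ and $\nu:=\mu_k-(k+1)a\eps^2>0$. Then
\[
\Pp(\mathcal C_k)\le k\,(R/s_k(1))^{2a},
\]
where $R$ depends only on $k$, $a$, a lower bound for $\nu$ and an upper bound for $\kappa$.
\end{lemma}
\begin{proof}
Let $F(Y)=\min\{1,\sum_{i\le k}s_i(Y)^{-2a}\}$. For large $s=s_k(Y)$ we have $F(Y)=V_a(A)$. By \eqref{eq:sand}, $F(Y^+)\le\min\{1,V_a(A^+)\}$. Lemma~\ref{lem:taylor} and \eqref{eq:gen} give
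\[
\E F(Y^+)-F(Y)\le-a\nu s^{-2a-2}+O(s^{-2a-3})+\Pp(\mathcal G^c).
\]
By \eqref{eq:tail}, this is nonpositive for $s\ge R$, with a suitable $R\ge20$. So $F(Y_j)$, stopped when $s_k(j)\le R$, is a nonnegative supermartingale. It starts at a value at most $ks_k(1)^{-2a}$, and it is at least $R^{-2a}$ when stopped. On $\mathcal C_k$ it is eventually stopped, so optional stopping proves the claim.
\end{proof}

\begin{lemma}[Loss of rank]\label{lem:lose}
If $\mu_k\le0$, then $\Pp\big(s_k(j)\to\infty\text{ and }\sum_js_{k+1}(j)<\infty\big)=0$.
\end{lemma}
\begin{proof}
Let $\chi(x)=2\log x+1-x^{-1/2}$ for $x\ge1$, and $\chi(x)=0$ otherwise. This function is nonnegative and $3$-Lipschitz. Put $F(Y)=\sum_{i\le k}\chi(s_i(Y))$. On $k\times n$ matrices with $s_k\ge1$, we have $F=\ell-V_{1/4}+k$. By \eqref{eq:gen}, with $s=s_k(Y)$,
\[
\cL(\ell-V_{1/4})(A)\le-\tfrac{\eps^2}{8}s^{-5/2}.
\]
The term $V_{1/4}$ makes this drift strictly negative even when $\mu_k=0$.

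For $s\ge20$, we have $s_k(A^+)\ge1$ on $\mathcal G$, so Lemma~\ref{lem:taylor} applies there. On $\mathcal G^c$ we use $|F(A^+)-F(A)|\le3k(1+\xi)$ and \eqref{eq:tail}. Together,
\[
\E F(A^+)-F(A)\le-\tfrac{\eps^2}{8}s^{-5/2}+O(s^{-3})\le0\qquad(s\ge R)
\]
for a suitable $R$. Since $F(A)=F(Y)$, \eqref{eq:sand} now gives
\[
\E F(Y^+)\le F(Y)+3k(1+2\sqrt\kappa)\,s_{k+1}(Y)\qquad\text{when }s_k(Y)\ge R.
\]
Fix $j_0$, and let $T$ be the first $j\ge j_0$ with $s_k(j)<R$. By the Robbins--Siegmund theorem, $F(Y_{j\wedge T})$ has a finite limit almost surely on $\{\sum_js_{k+1}(j)<\infty\}$. On the event in the lemma, however, $F(Y_j)\to\infty$ and $T=\infty$ for some $j_0$. That event is therefore contained in a countable union of null sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Define $K$ as the number of indices $k$ with $s_k(j)\to\infty$. Singular values are ordered, so these indices are $1,\dots,K$. By Lemma~\ref{lem:trap}(iii), $\mathcal C_k$ holds almost surely for $K<k\le r$. By \eqref{eq:tail} and Borel--Cantelli, $\xi_j\le j$ for all large $j$.

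\emph{Convergence.} Work on $\{K=k\}$, and let $Q_j$ project onto $k$ leading left singular vectors of $Y_j$. Then $\|\Phi(Y_j)-Q_j\|\to0$. For $k=0$ there is nothing more to prove. For $k\ge1$, the projectors have equal rank, and \eqref{eq:leak} gives
\[
\|Q_{j+1}-Q_j\|=\|(I-Q_j)Q_{j+1}\|\le\frac{\|(I-Q_j)Y_{j+1}\|}{s_k(j+1)}\le\frac{s_{k+1}(j)(1+\xi_j)}{s_k(j+1)} .
\]
This is summable. Hence $Q_j$ converges to an orthogonal projector of rank $k$, and so does $\Phi_j$.

\emph{Part (c).} For $1\le k\le k_\star$ we have $\mu_k\ge\mu_{k_\star}>0$. Apply Lemma~\ref{lem:survive} with a small enough $a$.

\emph{Part (a).} For $k_\star<k\le r$ we have $\mu_k\le0$, so $\Pp(K=k)=0$ by Lemma~\ref{lem:lose}.

Now let $0\le k\le k_\star$. Consider the nonempty open set of full-rank states with $s_k>R'$ and $s_{k+1}<1$, omitting the first condition if $k=0$. From any such state, $\Pp(K\le k)\ge p_1$ by Lemma~\ref{lem:trap}(ii). If $R'$ is large, also $\Pp(K<k)\le p_1/2$ by part (c). Since $\Phi(Y_1)$ is invertible, $Y_2$ has an everywhere positive density and lies in this set with positive probability. Thus $\Pp(K=k)>0$. Finally, $k_\star=0$ exactly when $(n-2)\eps^2\le2$.

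\emph{Part (b).} Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:twosided}
\phi(s_k)\,s_k(A+\eps\tilde G)\le s_k(Y^+)\le\phi(s_k)(s_k+\xi).
\end{equation}
Let $d_i$ be the distance from row $i$ of $B=A+\eps\tilde G$ to the span of the other rows. The standard identity $\tr(BB^\top)^{-1}=\sum_id_i^{-2}$ shows that $s_k(B)\ge k^{-1/2}\min_id_i$. Condition on the other rows. As $k\le n$, some unit vector is orthogonal to them, so $d_i$ is at least the absolute value of a Gaussian variable with variance $\eps^2$. Therefore, uniformly in $A$,
\[
\Pp(s_k(B)\le t)\le k^{3/2}t/\eps .
\]
By Borel--Cantelli, $s_k(B)\ge j^{-2}$ in round $j$ for all large $j$. On $\mathcal C_k$, \eqref{eq:twosided} then yields
\[
\log s_k(j+1)=2\log s_k(j)+w_j,\qquad w_j=O(\log j).
\]
So $2^{-j}\log s_k(j)$ has a finite limit, which we call $-L_k/2$. By the definition of $\mathcal C_k$, we have $L_k>0$. Moreover,
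\[
\log s_k(j)=-L_k2^{j-1}-\sum_{i\ge j}2^{j-i-1}w_i=-L_k2^{j-1}+O(\log j).
\]
The claim follows because $\log\phi(s)=2\log s+o(1)$ as $s\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
We need a moment bound and a standard consequence of Herbst's argument.

\begin{lemma}\label{lem:moment}
For every $Y\in\R^{r\times n}$, we have $\E\|Y+\eps G\|_{2q}^2\le\|Y\|_{2q}^2+b$.
\end{lemma}
\begin{proof}
By \eqref{eq:laplace} and \eqref{eq:tanh} with $\beta=q-1$, we have $\frac12\Delta\tr S^q\le q\,n_q\tr S^{q-1}$, where $n_q=n+(q-1)(r+1)$. For $q=1$ this is immediate. Let $m(t)=\E\|Y+\sqrt tG\|_{2q}^{2q}$. The heat equation and the inequalities of H\"older and Jensen give $m'\le q\,n_qr^{1/q}m^{1-1/q}$. Hence $m(\eps^2)^{1/q}\le m(0)^{1/q}+b$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:herbst}
If $h\ge0$ is an $\eps$-Lipschitz function of a standard Gaussian vector, then
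\[
\log\E e^{th^2}\le\frac{t\,\E h^2}{1-2\eps^2t}\qquad\text{for all real }t<1/(2\eps^2).
\]
\end{lemma}
\begin{proof}
Let $\Psi(t)$ be the left side, which is finite in this range. The logarithmic Sobolev inequality for $e^{th^2/2}$ gives $t\Psi'-\Psi\le2\eps^2t^2\Psi'$. Thus $(1/t-2\eps^2)\Psi(t)$ is nonincreasing on each side of $0$, and its limit at $0$ is $\E h^2$. This proves the bound for both signs of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Put $N_j=\|Y_j\|_{2q}$, $y_j=\|Y_j\|^2$ and
\[
\varphi_\beta(x)=\frac{x^2(x+\beta)}{(1+x)^2}.
\]
Given $Y_j$, the function $h=\phi(N_j)\|Y_j+\eps G_j\|_{2q}$ is $\eps$-Lipschitz in $G_j$. It satisfies $h\ge N_{j+1}$, and $\E h^2\le\varphi_b(N_j^2)$ by Lemma~\ref{lem:moment}. Similarly, with $k=1$ in Lemma~\ref{lem:compare}, $h=\|A^+\|$ is $\eps$-Lipschitz, $h^2\le y_{j+1}$, and $\E h^2=\varphi_\kappa(y_j)$. Lemma~\ref{lem:herbst} gives, for $u>0$,
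\begin{align}
\E\Big[\exp\frac{N_{j+1}^2}{2\eps^2(u+1)}\,\Big|\,\cF_j\Big]&\le\exp\frac{\varphi_b(N_j^2)}{2\eps^2u},\label{eq:U}\\
\E\Big[\exp\frac{-y_{j+1}}{2\eps^2u}\,\Big|\,\cF_j\Big]&\le\exp\frac{-\varphi_\kappa(y_j)}{2\eps^2(u+1)}.\label{eq:L}
\end{align}
For $g=2-\beta\in[0,2]$,
\[
|x-\varphi_\beta(x)-g|=\frac{|g+(2g-1)x|}{(1+x)^2}\le\frac3{1+x}.
\]
Set $R=12/\theta^2$ and $B=4/\theta$. Since $\kappa\le b\le2-\theta$, for $\beta\in\{\kappa,b\}$ and $x>R$ we obtain
\begin{equation}\label{eq:decrement}
(1-\theta/4)(2-\beta)\le x-\varphi_\beta(x)\le(1+\theta/4)(2-\beta).
\end{equation}

\emph{Reaching a bounded set.} Let $g=2-b$, $m_0=\lceil(1+\theta)N_1^2/g\rceil$ and $u_j=Bm_0+j-1$. Let $T$ be the first $j$ with $N_j^2\le R$. By \eqref{eq:U} and \eqref{eq:decrement}, the process
\[
\exp\Big\{\frac1{2\eps^2}\Big(\frac{N_j^2}{u_j}+(1-\theta/4)g\sum_{i<j}\frac1{u_i}\Big)\Big\},
\]
stopped at $T$, is a supermartingale. We have $\sum_{i\le m_0}1/u_i\ge1/(B+1)$. Comparing times $1$ and $m_0+1$ gives
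\[
\Pp(T>m_0)\le\exp\Big\{\frac{g}{2\eps^2B}\Big(\frac1{1+\theta}-\frac{1-\theta/4}{1+\theta/4}\Big)\Big\}\le e^{-c/\eps^2}.
\]

\emph{Collapse from that set.} By Lemma~\ref{lem:moment} and Gaussian concentration,
\[
N_{j+1}\le\phi(N_j)\Big(\sqrt{N_j^2+b}+\zeta_j\Big),\qquad \zeta_j\ge0,\qquad \Pp(\zeta_j>t\mid\cF_j)\le e^{-t^2/(2\eps^2)}.
\]
For $x\le R$ we have $\varphi_b(x)\le\gamma^2x$, where $\gamma^2=1-(1+R)^{-2}$. So $N_{j+1}\le\gamma N_j+\zeta_j$ while $N_j^2\le R$. Choose an integer $m_1=m_1(\theta)$ with $\gamma^{m_1}\sqrt R\le1/32$, and suppose that
\[
\zeta_{T+i}\le(1-\gamma)/32\quad(0\le i<m_1),\qquad \zeta_{T+m_1+m}\le2^m\quad(m\ge0).
\]
As $\eps^2\le2$, this fails with probability at most $Ce^{-c/\eps^2}$. The first condition keeps $N_j^2\le R$ and gives $N_{T+m_1}\le1/16$. By the second, Lemma~\ref{lem:square} applies with $M=4$, so $N_{T+m_1+m}\le2^{-2^m}$ for all $m$. Since $\|\Phi_j\|\le N_j$ and $N_1^2\le r^{1/q}\Lambda$, this proves \eqref{eq:after}.

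\emph{No early collapse.} Now let $g=2-\kappa$, and note that $y_1=\Lambda$. If $\Lambda<4R/\theta$, then \eqref{eq:before} is empty once $C\ge4R/\theta^2$. Otherwise, let $m_0=\lfloor(1-\theta)\Lambda/g\rfloor$ and $u_j=B\Lambda/g-j+1$. Let $T$ be the first $j$ with $y_j\le R$. By \eqref{eq:L} and \eqref{eq:decrement}, the process
\[
\exp\Big\{\frac{-1}{2\eps^2}\Big(\frac{y_j}{u_j}+(1+\theta/4)g\sum_{i<j}\frac1{u_i}\Big)\Big\},\qquad j\le m_0+1,
\]
stopped at $T$, is a supermartingale. In this range $u_j\ge(B-1)\Lambda/g$. Also, $R+(1+\theta/4)gm_0\le(1-\theta/2)\Lambda$. Optional stopping gives
\[
\Pp(T\le m_0)\le\exp\Big\{\frac g{2\eps^2B}\Big(\frac{1-\theta/2}{1-\theta/4}-1\Big)\Big\}\le e^{-c/\eps^2}.
\]
Before time $T$, we have $\|\Phi_j\|\ge R/(1+R)\ge1-\theta$. This proves \eqref{eq:before}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}
\begin{proof}
\emph{Part (a).} Condition on the history and on $f=f_j$. Let $x$ be uniform on the current samples, $y=x+z$ with $z\sim\mathcal N(0,\sigma^2I)$, and $D(y)=\E[x\mid y]$. Below, $\Var$ and $\Cov$ denote traces of covariance matrices.

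Stationarity in $w$ gives $\E f(y)=\E x$. Stationarity under scaling of $W$ gives
\[
\E\langle f(y)-x,Wh(y)\rangle=-\gamma\|W\|_F^2/n\le0.
\]
Hence $\Var f(y)\le\Cov(f(y),x)=\Cov(f(y),D(y))$. By Cauchy--Schwarz, $\Var f(y)\le\Var D(y)$. The variance $v_{j+1}$ is at most the mean squared distance of the new samples from the point $\E f(y)$. Since $\tau=\sigma$, this gives
\[
\E v_{j+1}\le\Var f(y)\le\Var D(y)=v_j-\E\|x-D(y)\|^2 .
\]
Let $p_i$ be the density of $\mathcal N(x_i,\sigma^2I)$, and let $p=\frac1n\sum_ip_i$. Writing the posterior variance as a sum over pairs,
\[
\E\|x-D(y)\|^2=\frac1{2n^2}\sum_{i,l}\|x_i-x_l\|^2\int\frac{p_ip_l}{p}.
\]
By Cauchy--Schwarz and $\|x_i-x_l\|^2\le2nv_j$,
\[
\int\frac{p_ip_l}p\ge\Big(\int\sqrt{p_ip_l}\Big)^2=e^{-\|x_i-x_l\|^2/(4\sigma^2)}\ge e^{-\alpha v_j},\qquad\alpha=\frac n{2\sigma^2}.
\]
As $v_j=\frac1{2n^2}\sum_{i,l}\|x_i-x_l\|^2$, we obtain \eqref{eq:var}.

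Thus $v_j$ is a nonnegative supermartingale, and $\E\sum_jv_je^{-\alpha v_j}\le v_1$. Its almost sure limit is finite, so it must be $0$. Also, $\E[v_{j+1}\mid\cF_j]\le\alpha v_j^2$. By Markov's inequality and a union bound, with conditional probability at least $1/2$ given $\cF_j$,
\[
v_{j+m+1}\le4\alpha2^mv_{j+m}^2\qquad\text{for all }m\ge0.
\]
Since $v_j\to0$, Lemma~\ref{lem:square} with $M=\max\{1,4\alpha\}$ and L\'evy's law complete the proof.

\emph{Part (b).} Let $Z\sim\mathcal N(0,1)$ and $g(z)=\pm\frac12(\cos z-e^{-\sigma^2/2})$. Then $g$ is even, $|g|\le1$ and $\E g(\sigma Z)=0$. As $\tau\ne\sigma$, we may choose the sign so that $\eta:=\frac16\E g(\tau Z)\in(0,\frac16]$.

Take $d=1$, $n=2$ and $\gamma=0$. When the data are $c\pm R$ with $R>0$, use the feature
\[
h(y)=\operatorname{sign}(y-c)\big(1+\eta\,g(|y-c|-R)\big).
\]
If the two points coincide, use $f\equiv c$. By symmetry, the optimal output layer gives $f=c+R\,\omega_Rh$, where
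\[
\omega_R=\frac{\E h(c+R+\sigma Z)}{\E h(c+R+\sigma Z)^2}\longrightarrow\frac1{1+\eta^2\E g(\sigma Z)^2}\qquad(R\to\infty).
\]
Choose $R_0$ so that $\omega_R\ge e^{-2\eta^2}$ for $R\ge R_0$. Let $R_j=\sqrt{v_j}$ be the half-distance in round $j$, and put $\bar g_j=\frac12(g(e_1^j)+g(e_2^j))$. If $R_j>\max\{R_0,|e_1^j|,|e_2^j|\}$, then
\[
R_{j+1}=R_j\,\omega_{R_j}(1+\eta\bar g_j)\ge R_je^{\eta\bar g_j-3\eta^2}.
\]
The random walk $\Sigma_j=\sum_{i<j}(\eta\bar g_i-3\eta^2)$ has drift $3\eta^2>0$. By the strong law and Borel--Cantelli,
\[
R_*=\sup_je^{-\Sigma_j}\max\{R_0,|e_1^j|,|e_2^j|\}<\infty\quad\text{almost surely}.
\]
The variable $R_*$ does not depend on $R_1$. On $\{R_*<R_1\}$, induction gives $R_j\ge R_1e^{\Sigma_j}\to\infty$. This event has positive probability when $R_1$ is large.

\emph{Part (c).} Here $f_j(y)=D(y)=\sum_i\pi_i(y)x_i$, with weights $\pi_i=p_i/(np)$. Let $\delta_j$ be the diameter of the data, and let $\bar e_j=\max_i\|e_i^j\|$. As in \citet{cheng}, the convex hulls are nested, so $\delta_j$ is nonincreasing.

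If $\bar e_j\le1$, then every weight at every noisy input is at least $\omega/n$, where $\omega=e^{-(\delta_1+1)^2/(2\sigma^2)}$. In that case $\delta_{j+1}\le(1-\omega)\delta_j$. This happens infinitely often, so $\delta_j\to0$ almost surely.

The Jacobian of $D$ is the posterior covariance matrix divided by $\sigma^2$. Therefore
\[
\delta_{j+1}\le\sigma^{-2}\delta_j^2(\delta_1+2\bar e_j).
\]
By Markov's inequality, there is a constant $M\ge1$ such that $\sigma^{-2}(\delta_1+2\bar e_{j+m})\le M2^m$ for all $m\ge0$, with conditional probability at least $1/2$ given $\cF_j$. By Lemma~\ref{lem:square} and L\'evy's law, $\delta_j$ decays doubly exponentially. So does $v_j\le\delta_j^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}
\begin{proof}
Let $n\to\infty$ with $r$ fixed. Then $\eps^2GG^\top\to\kappa I$ and $\eps GY^\top\to0$ in probability, uniformly over bounded $Y$. The map $\varphi_\kappa$ is continuous and increasing. So \eqref{eq:chain} and induction show that, for each fixed $j$,
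\[
s_k(j)^2\to\varphi_\kappa^{\circ(j-1)}(\lambda_k)\quad\text{in probability}.
\]
Since $\varphi_\kappa(x)-x=x\big((\kappa-2)x-1\big)/(1+x)^2$, these iterates tend to $\infty$ if $\lambda_k>1/(\kappa-2)$, and to $0$ if $\lambda_k<1/(\kappa-2)$.

In the first case, apply Lemma~\ref{lem:survive} from time $j$ with $a=1/2$. Here $\nu\to\kappa-2>0$, so $R$ can be chosen independently of all large $n$. Letting $n\to\infty$ and then $j\to\infty$ gives $\Pp(\mathcal C_k)\to0$. In the second case, apply Lemma~\ref{lem:trap}(i) from a large fixed time $j$. It gives $\liminf_n\Pp(\mathcal C_k)\ge1-8\sqrt\kappa/M$ for every $M\ge2$, so $\Pp(\mathcal C_k)\to1$. A union bound over $k\le r$ finishes the proof.
\end{proof}
\end{document}
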